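# Order noise in streaming Bayesian inference: two-order state evolution and a route to the offline limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A streaming algorithm gives a different estimate for each order of the data, although the posterior does not depend on the order. We ask how much of the accuracy lost by streaming is this order noise. For mini-batch approximate message passing (Mini-AMP) in high-dimensional linear regression, the overlap of two runs on the same data solves a nonlinear Goursat equation. This gives the exact error of the average over orders. Without noise, averaging turns an error $\mathcal E$ into $\mathcal E^{2-o(1)}$ for Gaussian signals and into $\mathcal E^{3/2-o(1)}$ for sparse ones. We then show that the entire loss can be converted into order noise. In generalized linear models, there is a one-pass algorithm storing two vectors whose average over a bounded number of orders comes arbitrarily close to the error of offline AMP. For noiseless Gaussian regression we find the best error of first-order schemes for every number of orders.

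## 1 Introduction

A data set too large to process at once is read in pieces, and only a short summary is carried forward. The Bayesian form of this idea uses an approximate posterior as the prior for the next piece. Examples are assumed density filtering [2], streaming variational Bayes [3], and the Mini-AMP algorithm of Manoel, Krzakala, Tramel and Zdeborová [1]. The analysis in [1] measures what this costs. In noiseless sparse regression with small mini-batches, exact recovery gives way to an exponential decay of the error. For the binary perceptron, the recovery threshold moves from about 1.5 to about 4.4 samples per unknown.

Part of this error depends on the order of presentation. It can be removed by running the algorithm on shuffled copies of the same data, with no communication between runs, and averaging the outputs. How large is this part? Can it account for the whole gap to offline learning?

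Order dependence was one motivation for expectation propagation [4], which revisits samples adaptively. Averaging over orders has been used as a Rao–Blackwellization of predictive recursion [5] and to approximate the Bayes point with perceptrons [6]. The closest analyses concern least squares: Recht and Ré [7] bound symmetrized matrix products, and Lok, Sonthalia and Rebrova [8] describe the mean iterate when fixed mini-batches are reshuffled. Exact high-dimensional dynamics are known for a single trajectory, with one pass [9] or several [10, 11]. To our knowledge, the gain from averaging a streaming Bayesian algorithm over orders has not been determined.

We make three contributions. (i) We derive the joint state evolution of Mini-AMP in different orders, including batches of one sample, and solve it asymptotically for sparse regression. (ii) We construct a one-pass algorithm whose order average attains the error of offline AMP, for any output channel. (iii) For a Gaussian signal, we find the exact trade-off between the error and the number of orders.

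## 2 Problem setting

We estimate $x\in\mathbb R^N$ from $M$ samples $(\Phi_\mu,y_\mu)$, with $M/N\to\alpha$. A run reads them in an order $\pi$, cuts that order into $B$ equal batches, and returns $\hat x^\pi$. We write $\alpha_b$ for the batch size divided by $N$.

Let $\bar x_L$ be the mean of $L$ runs with independent uniform orders, and $\bar x_\infty$ the mean over all $M!$ orders. Write $\mathrm{MSE}(\hat x)=N^{-1}\mathbb E\|\hat x-x\|^2$. Given the signal and the data, the runs are i.i.d., so

$$
\begin{aligned}
\mathrm{MSE}(\bar x_\infty)&=N^{-1}\mathbb E\langle \hat x^{\pi_1}-x,\hat x^{\pi_2}-x\rangle,\\
\mathrm{MSE}(\bar x_L)&=\mathrm{MSE}(\bar x_\infty)+L^{-1}\big[\mathrm{MSE}(\bar x_1)-\mathrm{MSE}(\bar x_\infty)\big].
\end{aligned}\tag{1}
$$

The bracket is the *order noise*.

Call a function *regular* if it is $C^1$ with bounded gradient. Besides Mini-AMP, we consider general first-order *one-pass schemes*

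$$
h_k=\sum_{\mu\in\text{batch }k}\Phi_\mu\, g_k(y_\mu,\Phi_\mu^Tf_k),\qquad f_k=f_k(h_1,\dots,h_{k-1}),\qquad \hat x=f_{B+1}.\tag{2}
$$

Here $h_k,f_k\in\mathbb R^{N\times p}$ for $k\le B$. The functions are regular and act row by row. Neither they nor $B$ and $p$ depend on $N$. Such a scheme touches each sample once and stores $O(N)$ numbers.

## 3 Generative models and learning in a single order

The entries of $\Phi$ are i.i.d. $\mathcal N(0,1/N)$, and $y_\mu=\varphi(\Phi_\mu\cdot x,w_\mu)$ with $w_\mu$ i.i.d. standard Gaussian. The *linear model* is $\varphi(z,w)=z+\sqrt\Delta\,w$, with $\Delta\ge0$. The $x_i$ are i.i.d. copies of a nonconstant variable $X$. Its law is either compactly supported or Gauss–Bernoulli, $\rho\,\mathcal N(0,1)+(1-\rho)\delta_0$ with $0<\rho\le1$. The symbols $G,G^a,W$ denote independent standard Gaussians.

Let $\eta(u,\theta)=\mathbb E[X\mid uX+\sqrt u\,G=\theta]$, let $\eta'=\partial_\theta\eta$, and let $m(u)$ be the error of this estimator. For bounded $u$, our priors satisfy $|\eta'|\le c$ and $|\partial_u\eta|\le c(1+|\theta|)$. We use the standard facts [12]

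$$0<m(u)=\mathbb E\eta'\le1/u,\qquad m'(u)=-\mathbb E(\eta')^2.$$

For the Gauss–Bernoulli prior, $u\,m(u)\to\rho$ as $u\to\infty$ [13].

**Mini-AMP.** We use the algorithm of [1] for the linear model, with its variances replaced by their deterministic limits. Start from $\lambda_0=0$ and $\Theta_0=0$. On batch $k$, with data $(\Phi_{(k)},y_{(k)})$, set $A^0$, $b^0$, $g^0$ to zero and iterate for $t=1,\dots,t_{\max}$:

$$
\begin{aligned}
\hat x^t&=\eta(\lambda_{k-1}+A^{t-1},\Theta_{k-1}+b^{t-1}), & V^t&=m(\lambda_{k-1}+A^{t-1}),\\
g^t&=\frac{y_{(k)}-\Phi_{(k)}\hat x^t+V^tg^{t-1}}{\Delta+V^t}, & A^t&=\frac{\alpha_b}{\Delta+V^t},\qquad b^t=A^t\hat x^t+\Phi_{(k)}^Tg^t.
\end{aligned}\tag{3}
$$

Then put $\lambda_k=\lambda_{k-1}+A^{t_{\max}}$ and $\Theta_k=\Theta_{k-1}+b^{t_{\max}}$. The output is $\eta(\lambda_B,\Theta_B)$. We treat two regimes, each described by a final signal-to-noise ratio $\Lambda$ and a measure $\nu$.

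- *Mini-batch.* Here $B\ge2$ is fixed, and $t_{\max}\to\infty$ after $N\to\infty$. In the limit, $\lambda_k$ is the smallest solution of $\lambda_k=\lambda_{k-1}+\alpha_b/(\Delta+m(\lambda_k))$. Put $\Lambda=\lambda_B$ and $\nu=\sum_k(\lambda_k-\lambda_{k-1})\delta_{\lambda_k}$.
- *Online*, also written $\alpha_b=0$. Here $t_{\max}=1$ and the batches have any size $o(N)$, including one. Define $\Lambda$ by $\int_0^\Lambda(\Delta+m(u))\,du=\alpha$, and let $\nu$ be Lebesgue measure on $[0,\Lambda]$.

We assume $\Lambda<\infty$. In both regimes $\int(\Delta+m)\,d\nu=\alpha$.

**Offline AMP.** For a general channel, Bayes-optimal AMP [14, 15] has error $m(\ell_t)$ after $t$ iterations, where $\ell_0=0$ and

$$\ell_t=\alpha\,\mathbb E\,g_t^\star(Y,\Omega)^2,\qquad g_t^\star=V^{-1}\,\mathbb E[Z-\Omega\mid Y,\Omega].\tag{4}$$

Here $V=m(\ell_{t-1})$, $\Omega\sim\mathcal N(0,\mathbb EX^2-V)$, $Z=\Omega+\sqrt V G$ and $Y=\varphi(Z,W)$. Put $\mathcal E_{\rm AMP}=\inf_t m(\ell_t)$.

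**General state evolution.** Our main tool is the following known theorem [16–18]; see [19, Remark 4.1] for the dependence on all past iterates. Give the rows labels $\kappa_\mu$ in a finite set, independent of $(\Phi,x,w)$ and with converging frequencies. Consider finitely many steps

$$\omega^s=\Phi f_s-\sum_{r<s}\mathbb E[\partial_rf_s]\,g_r,\qquad \xi^s=\Phi^Tg_s-\alpha\sum_{r\le s}\mathbb E[\partial_rg_s]\,f_r,\tag{5}$$

where $f_s(x;\xi^0,\dots,\xi^{s-1})$ and $g_s(w,\kappa;\omega^0,\dots,\omega^s)$ are regular and act coordinatewise. Then the empirical laws of $(x,\xi)$ and $(w,\kappa,\omega)$ converge in probability, with their second moments, to those of $(X,\Xi)$ and $(W,\kappa,\Omega)$. The vectors $\Xi$ and $\Omega$ are centered Gaussian and independent of $X$ and $(W,\kappa)$ respectively, with

$$\mathbb E\,\Omega^s\Omega^r=\mathbb E f_sf_r,\qquad \mathbb E\,\Xi^s\Xi^r=\alpha\,\mathbb E g_sg_r.\tag{6}$$

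All expectations in (5) and (6) refer to these limits.

We always take $f_0=x$ and $g_0=0$, so that $y=\varphi(\omega^0,w)$. The label of a sample is $(\kappa^1,\dots,\kappa^L)$, where $\kappa^a$ is its batch in run $a$. In the limit the $\kappa^a$ are independent and uniform. The iterates have norm at most $\mathrm{poly}(\|\Phi\|)(\sqrt N+\|x\|+\|w\|)$, so their normalized inner products also converge in expectation.

## 4 Main results

### 4.1 Two-order state evolution

For centered Gaussians $(\Xi,\Xi')$ independent of $X$, with variances $u,v$ and covariance $c$, define

$$K(u,v,c)=\mathbb E\big[(X-\eta(u,uX+\Xi))(X-\eta(v,vX+\Xi'))\big].$$

Then $\beta(u)=K(u,u,0)$ is the squared bias of the scalar denoiser. Gaussian integration by parts gives $\partial_cK=\mathbb E[\eta'\eta']$. A Hermite expansion given $X$ shows that $K(u,u,\cdot)$ is a power series with nonnegative coefficients, and $K(u,u,u)=m(u)$. Hence

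$$|\partial_cK|\le\sqrt{m'(u)m'(v)},\qquad \beta(u)\le K(u,u,c)\le\beta(u)+\frac cu\,m(u)\quad(0\le c\le u).\tag{7}$$

**Theorem 1 (Mini-AMP in two orders).** *In the linear model, in either regime, the equation*

$$C(u,v)=\frac1\alpha\int_{[0,u]}\int_{[0,v]}\big[\Delta+K(u',v',C(u',v'))\big]\,\nu(dv')\,\nu(du')\tag{8}$$

*has a unique solution on $(\operatorname{supp}\nu)^2$ with $|C(u,v)|\le\sqrt{uv}$. One run and the average over all orders have limiting errors*

$$\mathcal E=m(\Lambda),\qquad \bar{\mathcal E}=K(\Lambda,\Lambda,C(\Lambda,\Lambda)).$$

*If $\bar\Theta$ is the order average of the final field, the empirical law of $(x_i,\bar\Theta_i)$ tends to that of $(X,\Lambda X+\sqrt{C(\Lambda,\Lambda)}\,G)$.*

Online, (8) is the Goursat problem $\alpha\,\partial_u\partial_vC=\Delta+K(u,v,C)$ with zero data on the axes. Its two variables record when each run meets a given sample. A linear equation of the same type governs the signature kernel [20].

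*Proof.* First fix $B$ and $t_{\max}$. Index the steps by the run $a$, the batch $k$ and the iteration $t$. With $\lambda=\lambda_{k-1}+A_k^{t-1}$ and $\xi^{a,k,0}=0$, use in (5) the functions

$$f_{a,k,t}=\eta\Big(\lambda,\ \lambda x+\sum_{j<k}\xi^{a,j,t_{\max}}+\xi^{a,k,t-1}\Big),\qquad g_{a,k,t}=\mathbf 1\{\kappa^a=k\}\frac{y-\omega^{a,k,t}}{\Delta+V_k^t}.$$

No correction term couples different runs. The corrections from earlier batches vanish on the rows of batch $k$. Thus (5) coincides with (3), with $\xi^{a,k,t}=b^t-A^tx$, as long as $\mathbb E\eta'=V_k^t$. Writing $e=X-f$, equation (6) gives

$$\mathbb E\,\Xi^{a,k,t}\Xi^{a',k',t'}=\alpha\,\mathbb P(\kappa^a=k,\kappa^{a'}=k')\,\frac{\Delta+\mathbb E\,e_{a,k,t}\,e_{a',k',t'}}{(\Delta+V_k^t)(\Delta+V_{k'}^{t'})}.\tag{9}$$

Within one run, (9) vanishes for $k\ne k'$. For $k=k'$ and $t\le t'$ it equals $A_k^t$, by induction on $t'$. Indeed, $A_k^t$ increases with $t$. So the fields already computed are distributed as $uX$ plus a Brownian motion, observed at increasing times $u$. The latest field is sufficient for $X$, which gives $\mathbb E\,e_{a,k,t}e_{a,k,t'}=V_k^{t'}$. The same induction gives $\mathbb E\eta'=V_k^{t'}$, as required.

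For different runs the probability in (9) is $B^{-2}=\alpha_b^2/\alpha^2$, so

$$\mathbb E\,\Xi^{a,k,t}\Xi^{a',k',t'}=\alpha^{-1}A_k^tA_{k'}^{t'}\big(\Delta+\mathbb E\,e_{a,k,t}\,e_{a',k',t'}\big).\tag{10}$$

Now let $t_{\max}\to\infty$. The quantity $A_k^t$ increases in $t$, and is continuous and increasing in $\lambda_{k-1}$. By induction on $k$, its last two iterates both converge to the increment $\lambda_k-\lambda_{k-1}$ of the smallest solutions. Their difference is the mean square distance between the last two noises, which therefore vanishes. Summing (10) over batches shows that every limit point of the cross-covariance of the accumulated noises solves (8).

For uniqueness, determine the values $C(\lambda_k,\lambda_l)$ in increasing order of $k+l$. At a smallest fixed point the slope $\alpha_b|m'(\lambda_k)|/(\Delta+m(\lambda_k))^2$ is at most one. By (7), the equation for each new value is then a contraction with constant at most $\alpha_b/\alpha=1/B$. The passage from (10) to (8) in the online regime is given in Appendix A.

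The errors follow from (1). The mean of $L$ final fields has limiting noise variance $C+(\Lambda-C)/L$, where $C=C(\Lambda,\Lambda)$. Its normalized mean square distance to $\bar\Theta$ is $O(1/L)$. Letting $L\to\infty$ proves the last claim. ∎

### 4.2 Offline AMP as an average over orders

Averaging cannot remove the bias $\beta$ of Mini-AMP. We now design each run with the average in mind. A batch is a random subsample, so it yields the offline AMP update plus extra Gaussian noise. We cancel the effect of this noise in expectation by applying the inverse heat flow to the nonlinearities. This is a classical device for unbiased estimation of a function of a normal mean [21].

**Theorem 2 (All of the loss can be order noise).** *Let $\varphi$ be any measurable channel, and let $\alpha,\varepsilon>0$. There are a one-pass scheme storing $2N$ numbers and an integer $L_0$, both independent of $N$, such that*

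$$\lim_{N\to\infty}\mathrm{MSE}(\bar x_L)\le\mathcal E_{\rm AMP}+\varepsilon\qquad\text{for all }L\ge L_0.$$

*Proof. Step 1: a trigonometric offline recursion.* Let $f_t(h)$ and $g_t(y,\omega)$ be real trigonometric polynomials with arbitrary real frequencies. Start from $H_0=0$. Let $(Z,\Omega_t)$ be centered Gaussian with the second moments of $(X,f_t(H_{t-1}))$, and let $Y=\varphi(Z,W)$. With $g_t$ evaluated at $(Y,\Omega_t)$, set

$$d_t=\alpha\mathbb E\,\partial_\omega g_t,\quad \gamma_t=\frac{\alpha\mathbb E Zg_t-d_t\mathbb EZ\Omega_t}{\mathbb EX^2},\quad\sigma_t^2=\alpha\mathbb Eg_t^2,\quad H_t=\gamma_tX+\sigma_tG.$$

We claim that $(\gamma_t,\sigma_t^2)$ can be made arbitrarily close to $(\ell_t,\ell_t)$. For every linear combination $U$ of $Z$ and $\Omega_t$,

$$\alpha\,\mathbb EUg_t=\gamma_t\,\mathbb EUZ+d_t\,\mathbb EU\Omega_t.$$

This holds for $U=Z$ by definition, and for $U$ independent of $Z$ by integration by parts. If $(Z,\Omega_t)$ has the law used in (4), the choice $U=Z-\Omega_t$ gives $\gamma_t=\alpha\mathbb Eg_tg_t^\star$. Trigonometric polynomials are dense in $L^2$ of any Borel probability measure. So for this law we can fix $g_t$ with $(\gamma_t,\sigma_t^2)$ close to $(\ell_t,\ell_t)$.

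With $g_t$ fixed, this pair is continuous in $\mathbb EXf_t$ and $\mathbb Ef_t^2$. The law in (4) corresponds to $f_t=\eta(\ell_{t-1},\cdot)$ and $\gamma_{t-1}=\sigma_{t-1}^2=\ell_{t-1}$. Approximate this $f_t$ in $L^2$ by a trigonometric polynomial, and then use the claim for $t-1$. This proves the claim by induction.

Approximating the final denoiser in the same way, we obtain $T$ and functions with

$$\mathbb E(X-f_{T+1}(H_T))^2\le\mathcal E_{\rm AMP}+\varepsilon/2.\tag{11}$$

*Step 2: the one-pass scheme.* Let $\mathsf D_s$ multiply a Fourier mode $e^{i\theta h}$ by $e^{s^2\theta^2/2}$, so that $\mathbb E(\mathsf D_sf)(h+sG)=f(h)$. Starting from $s_0=0$, define

$$
\begin{aligned}
\tilde f_t&=\mathsf D_{s_{t-1}}f_t, & r_t^2&=\mathbb E\tilde f_t(H_{t-1}+s_{t-1}G^1)^2-\mathbb Ef_t(H_{t-1})^2,\\
\tilde g_t&=\mathsf D_{r_t}g_t\ \ (\text{in the variable }\omega), & s_t^2&=\alpha T\,\mathbb E\tilde g_t(Y,\Omega_t+r_tG^1)^2-\sigma_t^2.
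\end{aligned}
$$

Both variances are nonnegative by Jensen's inequality. The functions $\tilde f_t,\tilde g_t$ are again trigonometric polynomials. Use $B=T$ batches, put $h_0=0$, and compute

$$h_t=T\sum_{\mu\in\text{batch }t}\Phi_\mu\,\tilde g_t\big(y_\mu,\Phi_\mu\cdot\tilde f_t(h_{t-1})\big)-d_t\tilde f_t(h_{t-1}),\qquad\hat x=\tilde f_{T+1}(h_T).\tag{12}$$

This has the form (2) after a change of variables. It stores only $\tilde f_t(h_{t-1})$ and the running sum.

*Step 3: the joint law of the runs.* Suppose first that $\varphi$ is regular. Apply (5) with the functions $\tilde f_t$ and $T\mathbf 1\{\kappa^a=t\}\tilde g_t$. As before, the correction to $\omega$ vanishes on the rows in use. We show by induction that $(x,h_t^1,\dots,h_t^L)$ has the limiting law of

$$(X,\ H_t+s_tG^1,\ \dots,\ H_t+s_tG^L).$$

Assume this for $t-1$. Given $(X,H_{t-1})$, the values of $\tilde f_t$ in the different runs are i.i.d. with mean $f_t(H_{t-1})$. By (6), the row fields then have the joint law of $Z$ and $(\Omega_t+r_tG^a)_{a\le L}$.

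Given $(Z,W,\Omega_t)$, the values of $\tilde g_t$ are i.i.d. with mean $g_t(Y,\Omega_t)$. Smoothing commutes with differentiation, so the two correction coefficients in (5) are $\gamma_t$ and $d_t$. Hence $h_t^a=\gamma_tx+\xi^{a,t}$. By (6), each noise has variance $\sigma_t^2+s_t^2$. Two different runs have noise covariance $\alpha T^2\cdot T^{-2}\,\mathbb Eg_t^2=\sigma_t^2$. This closes the induction.

The limiting error of $\bar x_L$ is therefore the left side of (11) plus $r_{T+1}^2/L$. Any $L_0\ge2r_{T+1}^2/\varepsilon$ works.

For measurable $\varphi$, take regular $\varphi_n\to\varphi$ in probability under the law of $(Z,W)$, and keep $f_t,g_t$ fixed. By bounded convergence, all constants of Steps 1 and 2 converge. So the functions $\tilde f_t,\tilde g_t$ converge uniformly, and they are uniformly bounded and Lipschitz. Given $x$, the law of $\Phi_\mu\cdot x$ tends to that of $Z$ in total variation. Since $\|\Phi\|=O(1)$ with high probability, induction on $t$ shows that the outputs for $\varphi_n$ and $\varphi$ differ by $o_n(1)\sqrt N$. The error formula passes to the limit. ∎

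The target $\mathcal E_{\rm AMP}$ is also the optimum for first-order methods with any fixed number of full passes, under the regularity assumptions of [19, 22]. Outside the hard phase it equals the offline MMSE [15]. There, by Pythagoras' theorem, $\bar x_L$ is asymptotically within $\varepsilon$ of the exact posterior mean in normalized mean square.

### 4.3 Optimal error for a given number of orders

**Theorem 3 (The value of $L$ orders).** *Let $X\sim\mathcal N(0,1)$ and $y=\Phi x$. For every $\alpha>0$ and $L\ge1$, the infimum of $\lim_N\mathrm{MSE}(\bar x_L)$ over all one-pass schemes (2) is*

$$\mathcal E_L^\star=\Bigg(\sum_{j\ge0}\frac{L\,\alpha^j}{L-1+j!}\Bigg)^{-1}.\tag{13}$$

*Proof.* Fix a scheme with $B$ batches. Let $\Gamma_k^a=\sum\Phi_\mu\Phi_\mu^T$, summed over batch $k$ of run $a$. For $S\subseteq\{1,\dots,B\}$ define

$$q^a_\emptyset=x,\qquad q^a_{S\cup k}=(\Gamma_k^a-\alpha_bI)\,q_S^a\quad(k>\max S).$$

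These vectors are steps of (5), with $f=q_S^a$ and $g=\mathbf 1\{\kappa^a=k\}\,\omega$. Append them to the steps of the $L$ runs. Their limits $Q_S^a$ are Gaussian, and are orthogonal to $X$ when $S\neq\emptyset$. By (6),

$$\mathbb E\,Q^a_{S\cup k}Q^{a'}_{S'\cup k'}=\alpha\,\mathbb P(\kappa^a=k,\kappa^{a'}=k')\,\mathbb E\,Q_S^aQ_{S'}^{a'}.\tag{14}$$

Consequently

$$\mathbb E\,Q^a_SQ^a_{S'}=\alpha_b^{|S|}\mathbf 1\{S=S'\},\qquad \mathbb E\,Q^a_SQ^{a'}_{S'}=(\alpha_b^2/\alpha)^{|S|}\mathbf 1\{|S|=|S'|\}\quad(a\ne a').\tag{15}$$

Write $F\equiv F'$ if $F-F'$ is orthogonal to all the $Q$'s. For coefficients $c=(c_S)$, put $\chi(c)=\sum_Sc_S(-\alpha_b)^{|S|}$. We claim that every regular function of the first $k$ iterates of run $a$ is, in the limit, equivalent to

$$\sum_{S\subseteq\{1,\dots,k\}}c_SQ^a_S\qquad\text{with }\chi(c)=0,\tag{16}$$

where $c$ does not depend on $a$. For $k=0$ the function is constant, and $c=0$ works.

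For the induction step, take a column of $h_k$. Let $(d_0,d)$ be the mean gradient in $(y,\omega)$ of the corresponding component of $g_k$. Subtract $\alpha_bf_kd$ from that column. This is an invertible triangular change of variables. By (5), the new column has limit $\alpha_bd_0X+\Xi$.

Because $X$ is Gaussian, the new columns and the $Q$'s are jointly Gaussian. By integration by parts, a regular function of the columns is equivalent to a linear combination of them. So it suffices to prove (16) for one column. Equation (6) and integration by parts give

$$\mathbb E\,\Xi\,Q^{a'}_{S'\cup k'}=\alpha\,\mathbb P(\kappa^a=k,\kappa^{a'}=k')\,\mathbb E\big[(d_0X+f_kd)\,Q^{a'}_{S'}\big].$$

By induction, $d_0X+f_kd\equiv\sum_{S\subseteq\{1,\dots,k-1\}}c_SQ_S^a$ with $\chi(c)=d_0$. Comparing with (14) gives $\Xi\equiv\sum_Sc_SQ^a_{S\cup k}$. The value of $\chi$ for the column is thus $\alpha_bd_0-\alpha_bd_0=0$. This proves (16).

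The error of run $a$ is therefore equivalent to $\sum_Sc_SQ_S^a$ with $\chi(c)=1$. Put $z_j=(-\alpha_b)^j\sum_{|S|=j}c_S$, so that $\sum_jz_j=1$. Project the error of $\bar x_L$ on the span of the $Q$'s. Using (15) and then Cauchy–Schwarz twice,

$$
\begin{aligned}
\lim_N\mathrm{MSE}(\bar x_L)&\ge\sum_{j=0}^B\Big[\frac{\alpha_b^j}{L}\sum_{|S|=j}c_S^2+\frac{L-1}{L}\frac{z_j^2}{\alpha^j}\Big]\\
&\ge\sum_{j=0}^Bz_j^2\,\frac{L-1+B^j/\binom Bj}{L\alpha^j}\ \ge\ \Bigg(\sum_{j=0}^B\frac{L\alpha^j}{L-1+B^j/\binom Bj}\Bigg)^{-1}.
\end{aligned}
$$

Conversely, choose $c$ with $\chi(c)=1$ that gives equality in both Cauchy–Schwarz steps. Expand $x-\sum_Sc_Sq_S$ in products of the matrices $\Gamma_k$. The coefficient of $x$ is $1-\chi(c)=0$. Every other term is a multiple of $\Gamma_{k_j}\cdots\Gamma_{k_1}x$ with $k_1<\dots<k_j$. A linear scheme (2) computes all of these, because $\Gamma_{k_1}x=\Phi_{(k_1)}^Ty_{(k_1)}$. So the bound is attained for each $B$. Finally, $B^j/\binom Bj$ decreases to $j!$ as $B\to\infty$. ∎

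Formula (13) moves from the online error $e^{-\alpha}$ at $L=1$ to the offline error $(1-\alpha)_+$ as $L\to\infty$. The factor $j!$ has a simple origin: a run can use a chain of $j$ samples only if it meets them in the right order.

Let $J$ be the largest integer with $J!\le L$. Splitting the series at $j=J$ gives, for fixed $\alpha\ne1$,

$$\mathcal E_L^\star-(1-\alpha)_+=\Theta\big(e^{-J|\log\alpha|}\big).$$

Coming within $\varepsilon$ of the offline error thus takes $L=\varepsilon^{-\Theta(\log\log(1/\varepsilon))}$ orders.

## 5 Performance and phase transitions of averaged Mini-AMP

We now solve (8) for large $\alpha$. Put

$$R(u,v)=K(u,v,C(u,v)),\qquad r(u)=R(u,u)^{1/2},\qquad \bar R(u)=u^{-2}\iint_{[0,u]^2}R\,d\nu\,d\nu.$$

As in (1), $R$ is a limit of Gram kernels of order-averaged errors. It is therefore positive semidefinite. Equation (8) gives $C(u,u)=u^2(\Delta+\bar R(u))/\alpha$. With (7) we obtain

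$$0\le\bar R(u)\le\Big(\frac1u\int_{[0,u]}r\,d\nu\Big)^2,\qquad\beta(u)\le r(u)^2\le\beta(u)+\frac{u\,m(u)}\alpha\big(\Delta+\bar R(u)\big).\tag{17}$$

For the Gauss–Bernoulli prior with $\rho<1$, Appendix B shows that

$$\beta(u)\sim\frac{2\rho}{3\sqrt{2\pi}}\Big(\frac{\log u}u\Big)^{3/2}\qquad(u\to\infty).\tag{18}$$

For $\rho=1$ we have $\beta(u)=(1+u)^{-2}$. In both cases $\beta\le c_0\psi^2$ for some constant $c_0$, where $\psi(u)=u^{-3/4}\log^{3/4}(e+u)$.

The atoms of $\nu$ sit at the right ends of the intervals they represent. So for $u\in\operatorname{supp}\nu$,

$$\int_{[0,u]}v^{-1/2}\,\nu(dv)\le2\sqrt u,\qquad\int_{[0,u]}\psi\,d\nu\le4u\,\psi(u).\tag{19}$$

### 5.1 Noiseless regression

**Theorem 4 (Error exponents).** *Take the Gauss–Bernoulli prior, $\Delta=0$ and a fixed $0\le\alpha_b<\rho$.*

*(a) If $\rho=1$, then online $\mathcal E=e^{-\alpha}$ and*

$$\bar{\mathcal E}=e^{-2\alpha}\sum_{j\ge0}\frac{\alpha^j}{(j!)^2}=e^{-2\alpha}I_0(2\sqrt\alpha),$$

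*where $I_0$ is the modified Bessel function. With mini-batches, $\mathcal E=(1-\alpha_b)^B$ and $\bar{\mathcal E}=\mathcal E^2\sum_{j\ge0}\binom{B+j-1}j^2(\alpha/B^2)^j$. In both cases $\bar{\mathcal E}=\mathcal E^{2-o(1)}$ as $\alpha\to\infty$.*

*(b) If $\rho<1$, then as $\alpha\to\infty$,*

$$\bar{\mathcal E}\sim\frac2{3\sqrt{2\pi\rho}}\Big(\mathcal E\log\frac1{\mathcal E}\Big)^{3/2}.$$

*Proof.* Since $u\,m(u)\to\rho>\alpha_b$, the value $\Lambda$ is finite. It tends to infinity with $\alpha$.

(a) Here $m(u)=1/(1+u)$, which gives $\mathcal E$, and $K(u,v,c)=(1+c)\,m(u)m(v)$. With $d\tau=m\,d\nu$, the function $U=1+C$ solves $U=1+\alpha^{-1}\iint U\,d\tau\,d\tau$. Iterating,

$$U(\Lambda,\Lambda)=\sum_{j\ge0}\alpha^{-j}\big(\tau^{\otimes j}\{u_1\le\dots\le u_j\}\big)^2.$$

Online, $\tau$ has mass $\alpha$ and no atoms, so the bracket is $\alpha^j/j!$. With mini-batches, $\tau$ has $B$ atoms of mass $\alpha_b$, so the bracket is $\binom{B+j-1}j\alpha_b^j$. The iteration converges because $\alpha_b^2/\alpha<1$.

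A sum of squares of nonnegative terms is at most the square of their sum. So the two series are at most $e^{2\sqrt\alpha}$ and $(1-\sqrt\alpha/B)^{-2B}$, both of which are $e^{O(\sqrt\alpha)}$.

(b) Let $D$ be the supremum of $r/\psi$ over $\operatorname{supp}\nu\setminus\{0\}$. It is finite because $r^2\le m(0)$. By (17) and (19), $\bar R\le16D^2\psi^2$. Since $u\,m(u)\le1$, it follows that $D^2\le c_0+16D^2/\alpha$. For $\alpha\ge32$ this gives $D^2\le2c_0$, and hence

$$\beta(\Lambda)\le\bar{\mathcal E}\le\beta(\Lambda)+32c_0\,\psi(\Lambda)^2/\alpha.$$

By (18), $\bar{\mathcal E}=\beta(\Lambda)(1+O(1/\alpha))$. Substituting $\Lambda\sim\rho/\mathcal E$ finishes the proof. ∎

If every run received its own independent data set, the average of infinitely many runs would have error $\beta(\Lambda)$. So in case (b), reshuffling the same data is, to leading order, as good for the average as collecting new data for every run.

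### 5.2 Noisy regression

With noise, we average the fields and then denoise once. By Theorem 1 the resulting error is $m(\bar\Lambda)$, where $\bar\Lambda=\Lambda^2/C(\Lambda,\Lambda)$. Offline AMP has error $m(\Lambda_{\rm off})$, where $\Lambda_{\rm off}$ is the smallest solution of $u(\Delta+m(u))=\alpha$.

**Theorem 5 (Samples lost by streaming).** *Take the Gauss–Bernoulli prior and fix $\Delta>0$ and $\alpha_b\ge0$. As $\alpha\to\infty$,*

$$\Delta\Lambda=\alpha-(\rho+o(1))\log\alpha,\qquad\Delta\bar\Lambda=\alpha-\rho+o(1),\qquad\Delta\Lambda_{\rm off}=\alpha-\rho+o(1).$$

*Proof.* The atoms of $\nu$ have mass at most $\alpha_b/\Delta$, and $u\,m(u)\to\rho$. Hence $\alpha-\Delta\Lambda=\int m\,d\nu\sim\rho\log\Lambda$, which gives the first formula. The third follows directly from the fixed-point equation.

For the second, $\bar\Lambda=\alpha/(\Delta+\bar R(\Lambda))$, so we must show that $\alpha\bar R(\Lambda)\to\rho\Delta$. From $r(u)^2\le m(u)\le1/u$ and (19) we get $\bar R(u)\le4/u$. Then (17) gives

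$$r(u)\le\sqrt{c_0}\,\psi(u)+\alpha^{-1/2}\sqrt{\Delta\,u\,m(u)+4m(u)}.$$

The last square root is bounded and tends to $\sqrt{\rho\Delta}$ as $u\to\infty$. Also $\psi(\Lambda)=o(\alpha^{-1/2})$. Averaging against $\nu/\Lambda$ and using (17) yields $\alpha\bar R(\Lambda)\le\rho\Delta+o(1)$.

Conversely, $\bar R(\Lambda)$ is the limiting error of an estimator, namely the iterates averaged over orders and over time with weight $\nu/\Lambda$. It cannot beat the posterior mean given the support $S$ of $x$. By Jensen's inequality, that error is

$$N^{-1}\,\mathbb E\operatorname{Tr}\big(I+\Phi_S^T\Phi_S/\Delta\big)^{-1}\ge\frac{\rho\Delta}{\Delta+M/N},$$

where $\Phi_S$ consists of the columns in $S$. ∎

Compared with offline inference, one run therefore wastes about $\rho\log\alpha$ samples per unknown. The order average wastes a vanishing number.

### 5.3 Phase transitions

For every prior, $\mathbb E[(X-\mathbb EX)(X-\eta)]=m$. Conditioning on $X$ and applying Cauchy–Schwarz gives $\beta\ge m^2/\operatorname{Var}X$. By (17),

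$$\bar{\mathcal E}\ge\mathcal E^2/\operatorname{Var}X.$$

Averaging the outputs of Mini-AMP can thus at best square its error. It cannot move a recovery threshold in the linear model.

The scheme (12) does move thresholds, all the way to those of offline AMP. For the binary perceptron, the numerical values are $\alpha\approx4.4$ for online learning [1] and $\alpha\approx1.493$ for offline AMP [15]. Above the offline threshold, Theorem 2 reaches any positive target error with a number of non-communicating one-pass runs that does not depend on $N$.

## 6 Conclusion

In noiseless sparse regression with many samples, almost all of the error of Mini-AMP is order noise. With suitable nonlinearities, so is the whole gap between streaming and offline AMP, in any generalized linear model of the type considered here.

The results have two main limits. Theorem 2 gives no useful bound on the number of orders for general priors, and Theorem 3 shows that this number is superpolynomial in $1/\varepsilon$ already for a Gaussian signal. Also, the optimality in Theorem 3 is among the first-order schemes (2), not among all algorithms with small memory.

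## References

[1] A. Manoel, F. Krzakala, E. W. Tramel, L. Zdeborová. Streaming Bayesian inference: theoretical limits and mini-batch approximate message-passing. arXiv:1706.00705.

[2] M. Opper. A Bayesian approach to on-line learning. In *On-line Learning in Neural Networks*, 1998.

[3] T. Broderick, N. Boyd, A. Wibisono, A. C. Wilson, M. I. Jordan. Streaming variational Bayes. NIPS, 2013.

[4] T. Minka. Expectation propagation for approximate Bayesian inference. UAI, 2001.

[5] S. T. Tokdar, R. Martin, J. K. Ghosh. Consistency of a recursive estimate of mixing distributions. *Ann. Statist.*, 2009.

[6] R. Herbrich, T. Graepel, C. Campbell. Bayes point machines. *JMLR*, 2001.

[7] B. Recht, C. Ré. Beneath the valley of the noncommutative arithmetic-geometric mean inequality. arXiv:1202.4184.

[8] J. Lok, R. Sonthalia, E. Rebrova. Error dynamics of mini-batch gradient descent with random reshuffling for least squares regression. arXiv:2406.03696.

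[9] C. Wang, J. Mattingly, Y. M. Lu. Scaling limit: exact and tractable analysis of online learning algorithms. arXiv:1712.04332.

[10] Z. Fan, L. Wang. High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models. arXiv:2601.21093.

[11] C. De Sa, T. D. Ahle, Y. Bulatov, C. Ré. Stochastic optimization under power-law spectra: tight bounds and shuffling analysis. arXiv:2609.36271.

[12] D. Guo, Y. Wu, S. Shamai, S. Verdú. Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inf. Theory*, 2011.

[13] Y. Wu, S. Verdú. MMSE dimension. *IEEE Trans. Inf. Theory*, 2011.

[14] S. Rangan. Generalized approximate message passing for estimation with random linear mixing. ISIT, 2011.

[15] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.

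[16] A. Javanmard, A. Montanari. State evolution for general approximate message passing algorithms, with applications to spatial coupling. *Inf. Inference*, 2013.

[17] R. Berthier, A. Montanari, P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. *Inf. Inference*, 2020.

[18] C. Gerbelot, R. Berthier. Graph-based approximate message passing iterations. *Inf. Inference*, 2023.

[19] A. Montanari, Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101.

[20] C. Salvi, T. Cass, J. Foster, T. Lyons, W. Yang. The signature kernel is the solution of a Goursat PDE. *SIAM J. Math. Data Sci.*, 2021.

[21] L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*, 1989.

[22] M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. COLT, 2020.

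## A State evolution in the online limit

We complete the proof of Theorem 1 by comparing an online run with a run that reads the same order in a fixed number of batches.

Take $t_{\max}=1$ and batches of size at most $\delta N$. The $\lambda_k$ are explicit Euler iterates of $\dot\lambda=1/(\Delta+m(\lambda))$. The right side is increasing and locally Lipschitz. So the iterates stay below the solution and within $O(\delta)$ of it.

Number the samples in the order they are read. At the end of each batch, $\Theta-\lambda x$ equals the sequence defined by $\zeta_0=0$ and

$$\zeta_\mu=\zeta_{\mu-1}+\frac{(\Phi_\mu\Phi_\mu^T-I/N)\big(x-\eta(\lambda,\lambda x+\zeta)\big)+\sqrt\Delta\,w_\mu\Phi_\mu}{\Delta+m(\lambda)},$$

where $(\lambda,\zeta)$ on the right is frozen at the start of the current batch. The increments are martingale differences. For fixed $v$,

$$\mathbb E\|(\Phi_\mu\Phi_\mu^T-I/N)v\|^2=(N+1)\|v\|^2/N^2,\qquad\mathbb E\|w_\mu\Phi_\mu\|^2=1.$$

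Gronwall's inequality gives $\mathbb E\|\zeta_\mu\|^2\le cN$, and then $\mathbb E\|\zeta_\mu-\zeta_{\mu'}\|^2\le c|\mu-\mu'|$.

Let $\zeta$ and $\zeta'$ come from two such batchings of the same order, and put $D_\mu=\max_{j\le\mu}N^{-1}\mathbb E\|\zeta_j-\zeta'_j\|^2$. Their difference is also a martingale. The bounds above and those on the derivatives of $\eta$ give

$$D_\mu\le\frac cN\sum_{j<\mu}(D_j+\delta),\qquad\text{so}\qquad D_M\le c'\delta.$$

Thus, as $N\to\infty$, the field and output of an online run are within $O(1/B)$, in normalized mean square, of those of the $B$-batch run. We apply this to each order separately.

For the $B$-batch runs, let $C_{k,l}$ be the cross-covariance of the accumulated noises, with $C_{0,l}=C_{k,0}=0$. Equation (10) gives

$$C_{k,l}=\frac1\alpha\sum_{i\le k,\ j\le l}(\lambda_i-\lambda_{i-1})(\lambda_j-\lambda_{j-1})\big[\Delta+K(\lambda_{i-1},\lambda_{j-1},C_{i-1,j-1})\big].$$

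Since $|K|\le m(0)$, these arrays are uniformly Lipschitz in $(\lambda_k,\lambda_l)$. By Arzelà–Ascoli they have limit points as $B\to\infty$. Since $K$ is continuous, each limit point solves (8) with Lebesgue measure.

By (7), two solutions satisfy $|C-C'|(u,v)\le c\int_0^u\!\int_0^v|C-C'|$. Iterating this inequality gives $C=C'$. So the solution is unique and the whole sequence converges to it. ∎

## B Asymptotic bias of the sparse denoiser

We prove (18). For the Gauss–Bernoulli prior with $\rho<1$,

$$\eta(u,\theta)=\frac{\theta}{1+u}\Big(1-p\big(\theta/\sqrt u\big)\Big),\qquad p(s)=\Big[1+\frac{\rho}{(1-\rho)\sqrt{1+u}}\,e^{\frac{us^2}{2(1+u)}}\Big]^{-1}.$$

The bias given $X$ is

$$X-\mathbb E[\eta\mid X]=\frac X{1+u}+\frac{\sqrt u}{1+u}F(\sqrt uX),\qquad F(h)=\mathbb E[(h+G)\,p(h+G)].$$

The first term has $L^2$ norm $O(1/u)$. Since $F(0)=0$, the second has squared norm

$$\frac u{(1+u)^2}\,\frac\rho{\sqrt{2\pi u}}\int F(h)^2e^{-h^2/(2u)}\,dh.$$

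Put $h=\vartheta z$ with $\vartheta=\sqrt{\log u}$. For large $u$,

$$p(\vartheta s)\le\min\{1,\ c\,e^{\vartheta^2(1/2-s^2/4)}\}\le c'e^{-s^2/8}.$$

Hence $|F(\vartheta z)|/\vartheta\le c''e^{-|z|}$. Also $F(\vartheta z)/\vartheta\to z\,\mathbf 1\{|z|<1\}$ for $|z|\ne1$. By dominated convergence, the integral is asymptotic to $\vartheta^3\int_{-1}^1z^2\,dz=\tfrac23(\log u)^{3/2}$. The second term of the bias therefore dominates the first, and (18) follows. ∎
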